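# Optimal Equal-Pay Posted-Price Mechanism in Microtask Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

Posted-price mechanisms for crowdsourcing are often compared with the best single price, yet they learn by paying different workers different amounts for the same task. We ask how many hires are lost if everyone must receive the same wage. With $N$ workers, a hard budget and an arbitrary unknown acceptance curve, we show that the minimax regret is

$$(1+o(1))\sqrt{\frac{N\ln N}{8I}}\approx0.276\sqrt{N\ln N},\qquad I=\int_0^\infty\frac{d\lambda}{(\lambda+e^{-\lambda})^2}.$$

Our mechanism never lowers its offer and needs no smoothness or prior price range. Its regret adapts to the unknown optimal number of hires. We also determine the optimal instance-dependent regret on a fixed price grid, where the easy and hard cases identified by Hu and Zhang exchange roles.

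## 1 Introduction

In microtask crowdsourcing, a requester with a limited budget makes take-it-or-leave-it offers to a stream of workers. Low offers are rejected too often, and high offers exhaust the budget. Hu and Zhang [2017] exploit the fact that the best price lies where an unknown increasing curve, the supply of workers, meets a known decreasing curve, the number of affordable workers. Their mechanism looks for the lowest such crossing, and they show that the highest price it explores has a geometric tail.

Their benchmark pays all workers equally, but their mechanism does not. There is a simple remedy: when recruitment ends, raise everyone's pay to the highest accepted offer, out of the same budget. The highest explored price then becomes decisive. A few early rejections can send a learner above the optimal price, and one acceptance there can cost a constant fraction of all hires. How well can a requester learn under this rule?

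In this paper, we answer the question, including the leading constant. An equal-pay mechanism loses workers by *delay*, while its offer is too low, and by *overshoot*, when its final wage is too high. It suffers essentially the larger of these losses. We design a mechanism that balances them at every time scale. If the best price hires $M$ workers, its regret is $O(\sqrt{M\ln M})$, whatever the number of arriving workers, the number of prices or the acceptance curve. We prove a matching lower bound, so neither the logarithm nor the constant can be improved. Finally, on a fixed grid we obtain bounded regret in the generic case for which Hu and Zhang's bound is logarithmic, and the exact logarithmic regret in the other generic case.

## 2 Related Work

Badanidiyuru *et al.* [2012] give constant-factor posted-price mechanisms for budgeted procurement. Charalampopoulos *et al.* [2025; 2026] obtain constant factors for submodular values. Singla and Krause [2013] and Hu and Zhang [2017] bound the regret against the best fixed price in terms of the gaps of the instance. Bandits with knapsacks [Badanidiyuru *et al.*, 2013] give gap-free bounds against the stronger benchmark of the best dynamic policy. These are $\tilde O(\sqrt{K\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{K/B})$ for $K$ prices in $[0,1]$ and budget $B$, and $\tilde O(N/B^{1/4})$ for the whole interval. All these mechanisms pay unequal wages. Against the best fixed price, our bound removes the dependence on both the gaps and $K$ while also enforcing equal pay.

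The closest constraints have been studied for sellers without a budget. Feng *et al.* [2022] refund earlier buyers when the price falls. If this protection lasts for the whole horizon, the optimal regret is of order $N^{2/3}$ even with two prices. Chen [2021] and Jia *et al.* [2021] require monotone prices and obtain $\tilde\Theta(N^{3/4})$ for Lipschitz unimodal rewards. Salem *et al.* [2021] reach a square-root rate under smoothness and strong concavity. In our problem, the known budget curve makes all such assumptions unnecessary.

We borrow several tools. Hard instances that agree up to an unknown price appear in [Chen, 2021]. Change of measure follows Lai and Robbins [1985], and the test in Section 5.3 is the confidence bound of Garivier and Cappé [2011]. Our line-crossing bounds are standard consequences of Ville's inequality; see [Howard *et al.*, 2020].

## 3 Modeling of Equal-Pay Crowdsourcing

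### 3.1 Requester and Worker Models

The requester knows the budget $B$, the number of workers $N$ and the permitted prices $0<p_1<p_2<\cdots\to\infty$. In each round she offers a permitted price or passes, which we treat as offering $0$. A worker accepts $p$ with probability $F(p)$, where $F$ is unknown and nondecreasing with $F(0)=0$. Equivalently, worker $n$ accepts when $\zeta_n\le F(p)$, for independent uniform variables $\zeta_n\in(0,1)$.

Let $H_n$ be the number of acceptances in the first $n$ rounds. Every accepting worker is hired. A possibly randomized mechanism is **equal-pay** if it pays every hired worker the highest accepted offer $w$ and always satisfies $wH_N\le B$. Its offers need not be monotone.

### 3.2 Optimal Price and Metric

We use the regret of Hu and Zhang:

$$R=U^*-\mathbb EH_N,\qquad U^*=\max_k\min\{NF(p_k),B/p_k\}.$$

Put $M=\lfloor U^*\rfloor$. The *capacity* of a price $p$ is $\lfloor B/p\rfloor$. Let $\pi(m)$ be the highest permitted price with capacity at least $m$, or $0$ if there is none.

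With unequal pay, mixing prices can beat $U^*$ by a constant factor. With equal pay, $U^*$ is essentially the best achievable.

**Theorem 1.** *For $1\le m\le N$, we have $NF(\pi(m))\ge m$ if and only if $m\le M$. Every equal-pay mechanism, even one that knows $F$ and all the $\zeta_n$, satisfies $\mathbb E(H_N-M)^+\le1+\sqrt{M+1}$.*

*Proof.* The inequality $U^*\ge m$ says that some price $p\le B/m$ has $NF(p)\ge m$. By monotonicity we may take $p=\pi(m)$. If $H_N>M$, every hired worker would accept $\pi(M+1)$. The number of such workers is binomial, with mean and variance below $M+1$. ∎

The relevant variance is

$$V(m)=\begin{cases}m(1-m/N)&m\le N/2,\\ N/4&N/2\le m\le N.\end{cases}$$

Note that $V(m)$ is nondecreasing, $V(m)/m$ is nonincreasing, and $m/4\le V(m)\le m$. We write

$$V=V(M),\qquad \ell=\ln V,\qquad S=\sqrt{V\ell},\qquad \kappa=(2I)^{-1/2}.$$

Since $\max\{1,\lambda\}\le\lambda+e^{-\lambda}\le1+\lambda$, we have $1\le I\le2$ and $1/2\le\kappa<1$. Numerically, $I\approx1.64$ and $\kappa\approx0.55$.

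## 4 Design of the Equal-Pay Mechanism

### 4.1 Balancing Delay and Overshoot

Our mechanism will have an overshoot with an exponential tail. For a delay $d\ge0$, a mean overshoot $\mu>0$ and a unit exponential variable $\xi$, define

$$g(d,\mu)=\mathbb E\max\{d,\mu\xi\}=d+\mu e^{-d/\mu}.$$

This function is jointly convex. It is increasing and 1-Lipschitz in each argument.

For $0\le d<s$, let $\mu_s(d)$ solve $g(d,\mu)=s$. Then $\mu_s$ is continuous and decreasing, with $\mu_s(0)=s$. Computing the area of $\{g\le s\}$ by the substitution $d=\lambda\mu$ gives

$$4\int_0^s\mu_s=4\int_0^\infty\frac{s^2\,d\lambda}{2(\lambda+e^{-\lambda})^2}=\frac{s^2}{\kappa^2}.\tag{1}$$

The following profile specifies how much delay to tolerate as a function of logarithmic time.

**Theorem 2.** *For each $\varepsilon>0$ there are $\delta>0$ and a $C^1$ function $\varphi$ on $[0,1]$, with $\varphi(0)=0$ and $\varphi'>0$, such that*

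$$g\Big(\varphi(u),\frac1{4\varphi'(u)}\Big)\le\kappa+\varepsilon\quad(0\le u\le1),\qquad g\Big(\varphi(u),\frac5{4\varphi'(u)}\Big)\le\kappa+\varepsilon\quad(0\le u\le\delta).$$

*Proof.* Put $s=\kappa+\varepsilon/2$, and let $\varphi_0$ be the inverse of $d\mapsto4\int_0^d\mu_s$. By (1), $\varphi_0$ is $C^1$ on $[0,1]$, and it satisfies $g(\varphi_0,1/(4\varphi_0'))=s$. Set

$$\varphi(u)=\varphi_0(u)+\tfrac\varepsilon2(1-e^{-4u/\varepsilon}).$$

Then $\varphi\le\varphi_0+\varepsilon/2$ and $\varphi'\ge\varphi_0'$, which gives the first inequality. Since $\varphi_0'(0)=1/(4s)<1/2$, we have $\varphi'(0)=\varphi_0'(0)+2>5\varphi_0'(0)$. Continuity gives the second. ∎

### 4.2 Posted-Price Mechanism

The mechanism keeps a hiring target $m$ and offers the most it could pay to $m$ workers. It lowers the target when recruitment falls behind schedule by more than an allowance.

Extend $\varphi$ by zero to $[-\infty,0]$. For an elapsed fraction $\theta\in[0,1]$ of the horizon, put $v=\max\{v_0,V(m)\}$ and define

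$$A_m(\theta)=\sqrt v\left[5+(\ln v)^{1/4}\sqrt\theta+\sqrt{\ln v}\;\varphi\Big(1+\frac{2\ln\theta}{\ln v}\Big)\right].$$

The bracket is at least 5. It is locally Lipschitz in $\ln v$, with derivative between $0$ and $O((\ln v)^{-1/2})$ uniformly in $\theta$. We can therefore fix a constant $v_0=v_0(\varepsilon)$ so that

$$A_m(\theta)\text{ is nondecreasing in }m\text{ and }\theta,\qquad A_m(\theta)/m^{2/3}\text{ is nonincreasing in }m.\tag{2}$$

> **Algorithm 1: Equal-Pay Posted-Price Mechanism**
>
> Initialize $m=N$ and $H=0$. For $n=1,\dots,N$:
>
> 1. If $H=m$, stop recruiting.
> 2. Offer $\pi(m)$. If the worker accepts, increase $H$ by one.
> 3. While $m\ge1$ and $H+A_m(n/N)<mn/N$, decrease $m$ by one.
>
> Pay every hired worker the highest accepted offer.

The target is lowered only when $H<m$, so $H\le m$ throughout. Every past offer is at most $B/m$. Hence the budget is always respected.

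We say that $m$ *fails* in round $n$ if $H_n+A_m(n/N)<mn/N$. By (2), when $m$ fails, so does every larger target. Thus the current target is the largest one that has never failed, or $0$ if all have failed.

## 5 Theoretical Analysis

We first prove the lower bound, then show that Algorithm 1 attains it, and then turn to fixed instances. In Sections 5.1 and 5.2, asymptotic notation refers to $M\to\infty$ and is uniform in everything except $\varepsilon$. We write $KL[a,b]$ for the divergence between Bernoulli distributions.

### 5.1 Regret Lower Bound

**Theorem 3.** *Let $M\le N/2$, and suppose that every integer in $[M,2M]$ is the capacity of a permitted price. For every equal-pay mechanism there is an $F$ with $M\le U^*\le(1+o(1))M$ and*

$$R\ge(\kappa-o(1))\,S.$$

The condition on prices holds for the multiples of any unit $\delta_p\le B/(6M^2)$.

*Proof.* The *level* of an offer is its capacity minus $M$, so higher prices have lower levels. A pass has level $+\infty$.

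Put $D=V/\ell^2$. For each integer $0\le y\le D$, let instance $y$ accept an offer of level $x$ with probability

$$f_y(x)=\begin{cases}(M+y)/N&x\le y,\\(M-x)/N&y<x\le D,\\0&x>D.\end{cases}$$

This is nondecreasing in the price and has $U^*=M+y$. Write $\mathbb P_y$ and $\mathbb E_y$ for its law and expectation. These laws are mutually absolutely continuous. Let $rS$ be the largest regret among the instances. We may assume $r\le1$.

Put $Y_j=D(1-1/\ell)^j$, and let $J$ be the last index with $Y_J\ge S\ell^4$. Then $J=(\frac12+o(1))\ell^2$.

Let $x_n$ be the level offered in round $n$. Let $T(a)$ be the first round in which an offer of level at most $a$ is accepted, or $\infty$ if there is none. Let $\mathcal G_j$ be the history through round $\min\{T(Y_j),N\}$, including the random seed. All sums over rounds stop at $N$.

**Step 1: under instance 0, the mechanism must pass all these levels.** The number of hires at levels above $Y_J$ is dominated by a binomial variable of mean $M-Y_J$. By Chebyshev's inequality, it reaches $M-Y_J/2$ with probability at most $4M/Y_J^2$.

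Theorem 1 and $r\le1$ give $\mathbb E_0(M-H_N)^+=O(S)$. By Markov's inequality, $H_N<M-Y_J/2$ has probability $O(S/Y_J)$. Therefore

$$\mathbb P_0(T(Y_J)=\infty)=O(\ell^{-4}).\tag{3}$$

**Step 2: regret is at least the larger of delay and overshoot.** For $0\le j<J$, define

$$\Delta_j=\sum_{T(Y_j)<n\le T(Y_{j+1})}\frac{x_n}N\,\mathbf 1\{Y_{j+1}<x_n\le Y_j\}.$$

Put $L_j=\sum_{i<j}\Delta_i$. Then $L_j\le D$, and $L_j$ is $\mathcal G_j$-measurable.

Let $\bar z=S\ell^2$, and let $\mathcal Y_j$ be the set of integers in $[Y_{j+1}+\bar z,\,Y_j]$. It has $(1+o(1))Y_j/\ell$ elements. Fix $y\in\mathcal Y_j$. Let $Z_y$ be the positive part of $y$ minus the lowest accepted level, with $Z_y=0$ if nobody accepts.

If $Z_y>0$, equal pay forces $M+y-H_N\ge Z_y$. Also, every offer counted in $L_j$ has level above $y$, so $M+y-\sum_nf_y(x_n)\ge L_j$. The martingale sum $H_N-\sum_nf_y(x_n)$ has variance at most $2M$. Consequently

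$$(r+o(1))S\ge\mathbb E_y\max\{L_j,Z_y\}\ge\mathbb E_y\Phi_y,$$

where

$$\Phi_y=L_j+\int_0^{\bar z}\mathbf 1\{z>L_j\}\,\mathbb P_y\big(T(y-z)<\infty\mid\mathcal G_j\big)\,dz.$$

The variable $\Phi_y$ is $\mathcal G_j$-measurable and lies in $[0,V]$. On $\mathcal G_j$, the ratio $d\mathbb P_y/d\mathbb P_0$ is affected only by offers of level at most $y$. An acceptance increases it, and each rejection multiplies it by at least $1-4D/N$.

Under $\mathbb P_0$, each such offer is accepted with probability at least $M/(2N)$, and an acceptance ends the history $\mathcal G_j$. Outside an event of probability at most $V^{-2}$, there are thus at most $4\ell N/M$ such rejections. The ratio is then at least $1-16/\ell$. It follows that

$$\mathbb E_0\Phi_y\le(r+o(1))S.\tag{4}$$

**Step 3: a short delay forces a long overshoot.** Fix $0<z\le\bar z$. Let $K_y$ be the divergence of $\mathbb P_0$ relative to $\mathbb P_y$, conditional on $\mathcal G_j$, for the rounds $T(Y_j)<n\le T(y-z)$. By the chain rule, it is the conditional expectation under $\mathbb P_0$ of the sum of $KL[f_0(x_n),f_y(x_n)]$ over these rounds. There are three kinds of offers.

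- Offers with $x_n>y$ contribute nothing.
- Offers with $x_n\le y-z$ number at most $2N/M$ in conditional expectation. Each contributes $O(D^2/(NM))$, for a total of $O(\ell^{-4})$.
- Offers with $y-z<x_n\le y$ are counted in $\Delta_j$. Each contributes
$$(1+o(1))\frac{(x_n+y)^2}{2NV}\le(2+o(1))\frac{Y_j}{V}\cdot\frac{x_n}N.$$

A given offer is of the third kind for at most $z+1$ values of $y$. Since $\ell/V=(2+o(1))J/S^2$, averaging gives

$$\frac1{|\mathcal Y_j|}\sum_{y\in\mathcal Y_j}K_y\le\frac{(z+1)\Lambda_j}{S}+O(\ell^{-4}),\qquad \Lambda_j=(4+o(1))\,J\,\frac{\mathbb E_0[\Delta_j\mid\mathcal G_j]}S+\frac1\ell.\tag{5}$$

Here the $o(1)$ is deterministic and independent of $z$ and $j$. The extra term $1/\ell$ will control a truncation.

Let $\alpha$ and $b$ be the probabilities of $\{T(y-z)<\infty\}$ given $\mathcal G_j$, under $\mathbb P_0$ and $\mathbb P_y$ respectively. Let $h$ be the binary entropy. Data processing gives $K_y\ge KL[\alpha,b]\ge\alpha\ln(1/b)-h(\alpha)$. Since $b^\alpha\le b+1-\alpha$, we obtain

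$$b\ge e^{-K_y}-h(\alpha)-(1-\alpha).$$

By (3) and the concavity of $h$, the last two terms have $\mathbb P_0$-expectation $O(\ell^{-4}\ln\ell)$. Their integral over $z\le\bar z$ is therefore $o(S)$ in expectation.

Insert this bound into (4), average over $y$, and apply Jensen's inequality with (5):

$$(r+o(1))S\ge\mathbb E_0\Big[L_j+\int_0^{\bar z}\mathbf 1\{z>L_j\}\,e^{-(z+1)\Lambda_j/S}dz\Big].$$

Replacing $z+1$ by $z$ changes the integral by at most 1. Extending it to infinity adds at most $S\ell e^{-\ell}$, because $\Lambda_j\ge1/\ell$.

Put $d_j=\mathbb E_0L_j/S$. By the convexity and monotonicity of $g$, there is a number $s=r+o(1)$, with $0<s\le2$, such that

$$s\ge\mathbb E_0\,g(L_j/S,\,1/\Lambda_j)\ge g(d_j,\,1/\mathbb E_0\Lambda_j)\qquad\text{for all }j<J.\tag{6}$$

**Step 4: summing over scales.** Inequality (6) gives $d_j<s$ and $\mu_s(d_j)\,\mathbb E_0\Lambda_j\ge1$. Since $\mu_s\le2$, the definition of $\Lambda_j$ yields

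$$d_{j+1}-d_j\ge\frac1{(4+o(1))\,J\,\mu_s(d_j)}.$$

An interval $[a,a')\subseteq[0,s)$ therefore contains at most $1+(4+o(1))J\mu_s(a)(a'-a)$ of the points $d_0,\dots,d_{J-1}$. Divide $[0,s)$ into $\lceil\sqrt J\rceil$ equal intervals and sum. By (1) and the monotonicity of $\mu_s$,

$$J\le\lceil\sqrt J\rceil+(1+o(1))\,J\,\big(s^2/\kappa^2+O(J^{-1/2})\big).$$

Hence $s\ge\kappa-o(1)$, and the same holds for $r$. ∎

### 5.2 Optimality of Our Mechanism

**Theorem 4.** *For every $\varepsilon>0$, every price set and every $F$, Algorithm 1 satisfies*

$$R\le(\kappa+\varepsilon+o(1))\,S.$$

If $M=N$, every worker accepts $\pi(N)$ and the regret is zero. Assume $M<N$, and write $A=A_M$.

Suppose first that $M+1$ never fails. Then either the mechanism stops with more than $M$ hires, or

$$M-H_N\le A(1)=S\varphi(1)+o(S).$$

This is within the claimed bound, since Theorem 2 implies $\varphi(1)\le\kappa+\varepsilon$.

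Otherwise, let $\tau$ be the first round in which $M+1$ fails. We condition on the history through $\tau$ for the rest of the argument. Put

$$\theta_0=\tau/N,\qquad u_0=1+\frac{2\ln\theta_0}{\ell},\qquad\beta=1-\frac{3A(\theta_0)}{4M\theta_0}.$$

The failure of $M+1$ implies $(M+1)\theta_0>A(\theta_0)\ge5\sqrt V$. As $M+1\le5V$, for large $M$ we have

$$\theta_0\ge V^{-1/2},\qquad0\le u_0\le1,\qquad\beta\ge1/5.\tag{7}$$

Define the overshoot $Z\ge0$ as $M$ minus the final target. We first split the loss into delay and overshoot.

**Theorem 5.** $\mathbb E[M-H_N]\le\mathbb E\max\{S\varphi(u_0),Z\}+o(S)$.

*Proof.* Put $q=M/N$. For $\theta\in\{\theta_0,\theta_0+1/N,\dots,1\}$, define

$$W(\theta)=\sum_{\tau<n\le N\theta}\big(q-\mathbf 1\{\zeta_n\le q\}\big).$$

Target $M$ has not failed before round $\tau$, so $H_\tau\ge M\theta_0-A(\theta_0)-1$. Every later offer is at least $\pi(M)$, and by Theorem 1 it is accepted whenever $\zeta_n\le q$. Thus, in every round $N\theta\ge\tau$ in which recruitment is still running,

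$$H_{N\theta}\ge M\theta-A(\theta_0)-1-W(\theta).\tag{8}$$

If the mechanism stops early, then $M-H_N=Z$. Otherwise (8) holds at $\theta=1$. In both cases,

$$M-H_N\le\max\{A(\theta_0),Z\}+1+|W(1)|.$$

Finally, $A(\theta_0)=S\varphi(u_0)+o(S)$ and $\mathbb E|W(1)|\le\sqrt V$. ∎

We next bound the overshoot. Let $\eta=\ell^{-1/8}$, and let $c$ denote positive constants depending only on $\varepsilon$.

**Theorem 6 (Overshoot Decay).** *For every integer $x$ with $5\sqrt V\le x\le M^{2/3}$, writing $z=x-5\sqrt V$,*

$$\Pr(Z>x)\le\exp\Big(-(4-o(1))\,\beta\varphi'(u_0)\frac zS\Big)+\eta^2\exp\Big(-\frac{c\eta z}S\Big).$$

*Proof.* If $Z>x$, then $M-x$ fails at some time $\theta\ge\theta_0$. By (8),

$$W(\theta)>x\theta+A_{M-x}(\theta)-A(\theta_0)-1.$$

For large $M$, (2) gives $A_{M-x}\ge(1-x/M)^{2/3}A\ge(1-\frac{3x}{4M})A$. Moreover, $\frac{3x}{4M}A(\theta_0)\le(1-\beta)x\theta$, and (7) gives $5\beta\sqrt V\theta\ge1$. Therefore

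$$W(\theta)>\beta z\theta+(1-o(1))\big(A(\theta)-A(\theta_0)\big).\tag{9}$$

For $\lambda\ge0$, the log moment generating function of an increment of $W$ is at most $\lambda^2V/(2N)$. Indeed, its second derivative is the variance of a Bernoulli variable with mean at most $q$, and this is at most $V/N$. Ville's inequality says that a nonnegative supermartingale started at 1 reaches a level $C$ with probability at most $1/C$. Applied to the exponential supermartingales of $W$, it gives, for $a,b\ge0$,

$$\Pr\big(\exists\theta:W(\theta)\ge a+b(\theta-\theta_0)\big)\le e^{-2ab/V},\qquad\Pr\Big(\max_{\theta\le2t}W(\theta)\ge a\Big)\le e^{-a^2/(4Vt)}.\tag{10}$$

*Early failures.* Suppose $\theta\le(1+\eta)\theta_0$. Since $\varphi'$ is positive and uniformly continuous on $[0,1]$,

$$A(\theta)-A(\theta_0)\ge(1-o(1))\frac{2S\varphi'(u_0)}{\theta_0\ell}(\theta-\theta_0).$$

Apply the first bound of (10) to (9), with $a=\beta z\theta_0$. Since $S^2=V\ell$, this gives the first term of the theorem.

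*Late failures.* By (7), the remaining times are covered by at most $\ell$ intervals $[t,2t]$ with $t=2^i(1+\eta)\theta_0\le1$. On such an interval, the right side of (9) is at least

$$a=c\big(zt+\eta S/\ell+\eta\,\ell^{1/4}\sqrt{Vt}\big).$$

Keeping the cross term of the first two summands and the square of the third gives

$$\frac{a^2}{4Vt}\ge c\Big(\frac{\eta z}{S}+\ell^{1/4}\Big).$$

Apply the second bound of (10) and sum over the intervals. For large $M$ we have $\ell e^{-c\ell^{1/4}}\le\eta^2$, which gives the second term. ∎

*Proof of Theorem 4.* At $x=\lfloor M^{2/3}\rfloor$, the bound of Theorem 6 is $o(1/M)$. Since $Z\le M$, larger overshoots contribute $o(1)$. The second term of Theorem 6 sums to $O(\eta S)=o(S)$, and the shift by $5\sqrt V$ also costs $o(S)$. Summing the tail in Theorem 5 therefore gives

$$\mathbb E[M-H_N]\le S\,g\Big(\varphi(u_0),\frac1{4\beta\varphi'(u_0)}\Big)+o(S).$$

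If $u_0\le\delta$, use $\beta\ge1/5$ and the second inequality of Theorem 2. If $u_0>\delta$, then $M\theta_0\ge V^{(1+\delta)/2}$ while $A(\theta_0)=O(S)$. Hence $\beta=1-o(1)$, and the first inequality applies. Averaging over histories and using $U^*<M+1$ completes the proof. ∎

The proof uses only that offers of at least $\pi(M)$ are accepted with conditional probability at least $M/N$. The guarantee of $M-(\kappa+\varepsilon+o(1))S$ expected hires therefore survives arbitrary responses to lower offers, including coordinated refusals.

Theorems 3 and 4 show that Algorithm 1, without knowing $M$, comes within $\varepsilon$ of the optimal constant at every large $M\le N/2$. They also settle the worst case.

**Theorem 7.** *With the outer supremum over budgets and price sets, and the infimum over equal-pay mechanisms,*

$$\sup\,\inf\,\sup_F R=\Big(\frac\kappa2+o(1)\Big)\sqrt{N\ln N}\qquad(N\to\infty).$$

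*Proof.* For the lower bound, take $M=\lfloor N/2\rfloor$ in Theorem 3. For the upper bound, use Theorem 4 with $V\le N/4$ and let $\varepsilon\to0$. Instances with bounded $M$ have $R\le M+1$. ∎

### 5.3 The Regret under a Fixed Price Grid

We now adopt the asymptotics of Hu and Zhang: the prices, $F$ and $B/N$ are fixed, and $N\to\infty$. Put $F_k=F(p_k)$ and $C_k=B/(Np_k)$. They distinguish two kinds of possible optimal price (POP). We call an instance *strict* if one of their conditions holds with strict inequalities at some index $k^*$:

- POP-1: $C_{k^*}>F_{k^*}>C_{k^*+1}$, so that $U^*=NF_{k^*}$.
- POP-2: $F_{k^*}>C_{k^*}>F_{k^*-1}$, so that $U^*=NC_{k^*}$.

Their regret bounds are $O(\log\log N)$ for POP-1 and $O(\log N)$ for POP-2. Under equal pay the order is reversed. Call a mechanism *uniformly good* if $R\le N^{o(1)}$ on every strict instance, and put

$$\Gamma=\sum_{k<k^*:\;C_{k+1}<1}\frac{F_{k^*}-F_k}{KL[F_k,C_{k+1}]}.$$

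**Theorem 8.** *Every uniformly good equal-pay mechanism has $R\ge(\Gamma-o(1))\ln N$ on strict POP-1 instances. There is an equal-pay mechanism with $R\le(\Gamma+o(1))\ln N$ on all strict POP-1 instances and $R\le O(1)$ on all strict POP-2 instances.*

*Proof of the Lower Bound.* Fix an index $k$ whose term in $\Gamma$ is positive. Let $\mathcal E$ be the event that a price above $p_k$ is ever offered. Then $\Pr(\mathcal E)\to1$. Otherwise, along a subsequence, $H_N\le NF_k+o(N)$ would have probability bounded away from zero, and Theorem 1 would give linear regret.

Choose $q'\in(C_{k+1},\min\{1,C_k\})$. Form an alternative instance by replacing $F_j$ with $q'$ for all $j\ge k$. It is strict POP-1 at $k$. The number $N'$ of workers with $\zeta_n\le q'$ is at least $H_N$, and the regret is $\mathbb E'[N'-H_N]$. An offer above $p_k$ is accepted with probability $q'$, which forces $H_N\le NC_{k+1}$. Concentration of $N'$ and uniform goodness thus give $\Pr'(\mathcal E)\le N^{-1+o(1)}$.

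Let $n_k$ count the offers of $p_k$ before the first higher offer. Only these affect the likelihood ratio up to that time. Let $\Sigma_i$ be the log-likelihood ratio of the first $i$ responses to $p_k$. For small $\gamma>0$ and $t=(1-2\gamma)\ln N/KL[F_k,q']$,

$$\Pr(\mathcal E,\ n_k\le t)\le N^{1-\gamma}\,{\Pr}'(\mathcal E)+\Pr\Big(\max_{i\le t}\Sigma_i>(1-\gamma)\ln N\Big)\to0,$$

by the strong law of large numbers.

Let $N^*$ count the workers who would accept $p_{k^*}$, and let $Q$ count those among them who are not hired. Each offer of $p_k$ adds one to $Q$ with probability $F_{k^*}-F_k$. Apply the preceding bound to every $k$, with $\gamma$ small and $q'$ close to $C_{k+1}$. For each $\gamma'>0$, we obtain $Q\ge(\Gamma-\gamma')\ln N$ with probability tending to one.

If no price above $p_{k^*}$ is accepted, then $N^*-H_N=Q$. Otherwise $N^*-H_N\ge N^*-NC_{k^*+1}$, which is $\Omega(N)$ outside an exponentially unlikely event. Since $R=\mathbb E[N^*-H_N]$, the bound follows. ∎

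*Proof of the Upper Bound.* Start at the least $k$ with $C_{k+1}<1$, which is at most $k^*$. After $i$ offers of $p_k$ with empirical acceptance rate $\hat F$, move to $p_{k+1}$ if

$$\hat F<C_{k+1}\quad\text{and}\quad i\,KL[\hat F,C_{k+1}]\ge\ln N.$$

Stop when the current price times $H+1$ exceeds $B$.

For $k<k^*$ we have $F_k<C_{k+1}$. By the Chernoff bound, the time spent at $p_k$ has mean at most $(1+o(1))\ln N/KL[F_k,C_{k+1}]$, and it exceeds $\sqrt N$ with probability $o(1/N)$.

At $k^*$, write $C=C_{k^*+1}<F_{k^*}$. For $a\le C$ we have $KL[a,F_{k^*}]\ge KL[a,C]+KL[C,F_{k^*}]$. The Chernoff bound then shows that the probability of ever leaving $k^*$ is at most

$$\sum_{i\ge1}N^{-1}e^{-i\,KL[C,F_{k^*}]}=O(1/N).$$

These exceptional events cost $O(1)$ in total. Outside them, $Q=O(\sqrt N)$ and $H_N=\min\{N^*-Q,\lfloor NC_{k^*}\rfloor\}$. For POP-1, the minimum is its first term except with exponentially small probability, so $R\le(\Gamma+o(1))\ln N$. For POP-2, it is the second term except with exponentially small probability, so $R\le O(1)$. ∎

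The bounded regret for POP-2 is consistent with the logarithmic lower bound of Hu and Zhang, which concerns their auxiliary bandit problem. There, a round spent at a low price is lost permanently. In the hiring problem, a POP-2 instance has spare workers who make up the loss.

## 6 Conclusion and Future Work

We have shown that a requester can learn a common wage with regret $O(\sqrt{M\ln M})$, assuming only that higher offers are accepted more often. The optimal constant is determined by a trade-off between delay and overshoot, and the worst-case regret is asymptotic to $\sqrt{N\ln N/(8I)}$.

The results are asymptotic, and we have not optimized the slowly decaying error terms or evaluated the mechanism empirically. Two further questions remain. The first is the sharp local constant when more than half of the workers are hired, where Theorem 4 applies but Theorem 3 does not. The second is how the regret passes from the logarithmic rate of Theorem 8 to the rate of Theorem 7 as the price grid is refined.
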